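\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
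\newcommand{\toD}{\overset{\mathcal{D}}{\to}}

\title{\bf Conditional Local Independence Testing\\ for Itô Processes at the Sharp Sampling Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional local independence is a hypothesis about continuous time, but it is tested from $N$ paths recorded at a step $\delta$. The test of Liu, Sun and Wang for Itô processes needs $N\delta^2\to0$, even in linear models. We determine how far this condition can be relaxed. For nonlinear, partially observed diffusions whose drift is smooth in the state and has Hölder regularity $s$ in time, we construct a test with the same null limit and the same root-$N$ power whenever $N\delta^{2\kappa}\to0$, where $\kappa=\min(2s,s+1)$. For a smooth time-homogeneous drift, $N^{\varepsilon}$ observations per path therefore suffice, for any $\varepsilon>0$. No procedure can improve the exponent $\kappa$ if $s\ge1$ or if the system has a latent coordinate. For $s>1/2$, Gaussian initial values and enough smoothness in the state, we also construct the required regression estimators, and obtain the minimax separation rate $N^{-1/2}+\delta^{\kappa}$. The main tool is an expansion, to arbitrary order in the sampling step, of the expected conditional covariance of a sampled nonlinear filter.
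\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A coordinate $X_\beta$ of a stochastic system is \emph{locally independent} of $X_\alpha$ given $X_C$ if the past of $X_\alpha$ does not help to predict the drift of $X_\beta$ once the past of $X_C$ is known. These relations define local independence graphs \citep{didelez}, and they are the input of constraint-based causal discovery for dynamical systems \citep{mogensen}. See \citet{boeken} for their place in the causal theory of stochastic differential equations (SDEs).

\citet{christgau} introduced the Local Covariance Measure (LCM), a function $\gamma$ of time that vanishes under local independence, and used it to test counting processes. \citet{liu} extended the method to Itô processes, observed through $N$ independent paths on a grid of step $\delta$. Their main theorem (Thm.~3.7) gives a Gaussian martingale limit for the estimated LCM under the null, and root-$N$ consistency in general. It assumes that the product of two regression errors is $o(N^{-1/2})$. These errors include the discretization error, and each is typically at least of order $\sqrt\delta$. The assumption then forces
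\begin{equation}\label{eq.old}
N\delta^2\to0 .
\end{equation}
They verify it for an Ornstein--Uhlenbeck (OU) model with $\delta=O(N^{-2/3})$, and their experiments show the level breaking down when $N$ grows at fixed $\delta$. In applications such as fMRI the instrument sets $\delta$, so \eqref{eq.old} limits the number of subjects that can be used.

The underlying difficulty is that sampling creates spurious Granger causality \citep{comte,barnett}. Discrete-time residual covariance tests \citep{shah,shi} address the sampled hypothesis and so do not remove it. For fully observed diffusions, higher-order corrections are classical \citep{kessler,stanton}. The LCM, however, conditions on the whole past of only some coordinates, so it involves a nonlinear filter. The high-order filter approximations of \citet{crisan} use the observed path between grid points. Grid values alone cannot in general approximate a path functional better than to order $\sqrt\delta$ \citep{clark}. \citet{cko} identify the leading error coefficient of a first-order filtering scheme. We know of no earlier work that relaxes \eqref{eq.old} for the LCM, or that determines the sampling rate it requires.

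In this paper, we find that rate for diffusions whose drift is smooth in the state and has Hölder regularity $s$ in time. It is governed by the exponent
\begin{equation}\label{eq.kappa}
\kappa:=\min(2s,\,s+1).
\end{equation}
We first prove that the LCM of the sampled process has an expansion in integer powers of the step, with remainder $O(\delta^\kappa)$. We then compute the estimator at steps $\delta,2\delta,\dots,r\delta$ and cancel these powers. The conclusions of \citet{liu} then hold, uniformly over the model, under $N\delta^{2\kappa}\to0$ (Thm.~\ref{thm.main}). The number of observations per path must outgrow $N^{1/4}$ when $s=1$ and $N^{1/6}$ when $s=2$, in place of $N^{1/2}$. For a smooth time-homogeneous drift any positive power of $N$ is enough. Conversely, we construct a null and an alternative whose LCMs differ by order $\delta^\kappa$ and whose sampled data have exactly the same law (Thm.~\ref{thm.lower}). With a nonparametric filtering estimator, this gives the minimax rate $N^{-1/2}+\delta^\kappa$ (Thm.~\ref{thm.minimax}).

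Several ingredients are borrowed. The test statistic and the decomposition of its stochastic error follow \citet{christgau}, \citet{liu} and \citet{chernozhukov}. The cancellation is Richardson extrapolation, which \citet{talay} developed for weak approximation of SDEs. Our weights are those of \citet{stanton}. In his setting they inflate the variance \citep{fan}, whereas here they do not. The lower bound exploits aliasing \citep{phillips}. Our contribution is the expansion for the filter, its sharp remainder, and the matching lower bound.

Sec.~\ref{sec.setup} defines the model and the estimator, and Sec.~\ref{sec.asym} states the expansion and the main theorem. Sec.~\ref{sec.test} treats level, power and the lower bound. Sec.~\ref{sec.est} constructs the regression estimators, and Sec.~\ref{sec.concl} concludes. The proofs (\ref{app.setup}--\ref{app.est}) and two technical lemmas (\ref{app.tech}) are in the appendix.

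\section{The Local Covariance Measure under sampling}\label{sec.setup}

This section fixes the model, recalls the LCM, and introduces the extrapolated estimator. Let $V=\{1,\dots,d\}$, $\beta\in C\subset V$ and $\alpha\in V\setminus C$. We consider
\begin{equation}\label{eq.sde}
dX_t=\lambda(t)\,dt+\Sigma\,dW_t,\qquad \lambda(t)=b(t,X_t),\qquad 0\le t\le T,
\end{equation}
where $W$ is a $d$-dimensional Wiener process independent of $X_0$. We put $\Gamma=\Sigma\Sigma^\top$. Only $X_\alpha$ and $X_C$ need to be recorded. The other coordinates are called \emph{latent}, and in their presence the recorded process is in general not Markov.

Let $\cB$ be the Banach space of $m$ times continuously differentiable, scalar or vector valued functions on $\R^d$ with finite norm
\[
\|f\|_{\cB}=\max_{|k|\le m}\ \sup_x\frac{|\partial^kf(x)|}{1+|x|}.
\]
For $\sigma>0$, the Hölder space $\cC^\sigma$ consists of the functions with bounded derivatives up to order $\lceil\sigma\rceil-1$, the highest of which are Hölder with exponent $\sigma-\lceil\sigma\rceil+1\in(0,1]$. Its norm is the maximum of these bounds and the Hölder constant.

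\begin{definition}[Model]\label{def.model}
Fix $s>0$, an integer $m\ge6\lceil s\rceil+5$, and $R\ge4d$. The class $\cP_s$ consists of the laws of \eqref{eq.sde} with
\[
\|b\|_{\cC^s([0,T];\cB)}\le R,\qquad R^{-1}I\preceq\Gamma\preceq RI,\qquad \E\exp(|X_0|^2/R)\le2 .
\]
In the subclass $\cP_s^{\rm G}$, the initial value is Gaussian with covariance $\succeq R^{-1}I$.
\end{definition}

A time-homogeneous drift that grows at most linearly, together with all its derivatives, is allowed for every $s$ and $m$ once $R$ is large. In particular, the OU model of \citet{liu} belongs to $\cP_s^{\rm G}$ for every $s$.

Throughout, the positive constants $K$ and $c$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on $(s,m,R,d,T)$ and on the fixed numbers $r,q$ introduced below. By Gronwall's inequality, $X_*:=\sup_t|X_t|$ satisfies
\begin{equation}\label{eq.tail}
\E\exp(cX_*^2)\le K .
\end{equation}

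\subsection{Conditional local independence}

Let $\cF_t$ and $\cG_t$ be generated by the paths of $X_C$ and $X_{C\cup\{\alpha\}}$ on $[0,t]$.\footnote{Passing to the usual augmentations changes conditional expectations at no more than countably many $t$. It affects neither $I$ nor $\gamma$.} Using progressively measurable versions, define
\[
\Pi_t=\E\{X_\alpha(t)|\cF_t\},\qquad G_t=X_\alpha(t)-\Pi_t,\qquad \mu_t=\E\{\lambda_\beta(t)|\cF_t\}.
\]
The null hypothesis $\mathbb H_0$ is that $\mu_t=\E\{\lambda_\beta(t)|\cG_t\}$ a.s.\ for almost every $t$. The LCM and the variance function are
\[
\gamma_t=\E I_t,\quad\text{where } I_t=\int_0^tG_u\{dX_\beta(u)-\mu_u\,du\},\qquad\text{and}\qquad \cV_t=\Gamma_{\beta\beta}\int_0^t\E G_u^2\,du .
\]
Under $\mathbb H_0$, $I$ is a $\cG_t$-martingale with $\E I_t^2=\cV_t$, so $\gamma\equiv0$ \citep[Secs.~2--3]{liu}.

These objects have counterparts at any step $h>0$. Write $\Delta_kY=Y((k+1)h)-Y(kh)$ and $\cF_k^h=\sigma\{X_C(0),X_C(h),\dots,X_C(kh)\}$.

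\begin{definition}[Sampled LCM]
For $0\le k<\lfloor T/h\rfloor$, let
\[
\Pi_k^h=\E\{X_\alpha(kh)|\cF_k^h\},\qquad G_k^h=X_\alpha(kh)-\Pi_k^h,\qquad \mu_k^h=h^{-1}\E(\Delta_kX_\beta|\cF_k^h).
\]
The sampled LCM at time $nh\le T$ is $\gamma^h_{nh}=\E I^h_{nh}$, where $I^h_{nh}=\sum_{k<n}G_k^h(\Delta_kX_\beta-h\mu_k^h)$.
\end{definition}

We identify a sequence indexed by $k$ with the step function that takes its $k$th value on $[kh,(k+1)h)$. We write $\|Y\|_q=(\E\int|Y_t|^qdt)^{1/q}$, integrating over the interval on which $Y$ is defined, and $\|\cdot\|_\infty$ for the supremum over $t\in[0,T]$.

The sampled LCM need not vanish under $\mathbb H_0$. A chain of three processes shows where \eqref{eq.old} comes from.

\begin{proposition}\label{prop.example}
Let $X_0\sim\mathcal N(0,I_3)$, $dX_1=dW_1$, $dX_2=X_1dt+dW_2$ and $dX_3=X_2dt+dW_3$. Take $\alpha=1$, $\beta=3$, $C=\{2,3\}$ and $T/\delta\in\mathbb N$. Then $\mathbb H_0$ holds, but $\gamma_T^\delta\ge T\delta/2$. Moreover, $\|G-\hat G\|_2\|\mu-\hat\mu\|_2\ge c\delta$ for all adapted processes $\hat G,\hat\mu$ that are constant on each $[k\delta,(k+1)\delta)$.
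\end{proposition}

In this example Asm.~3.3 of \citet{liu} implies \eqref{eq.old}. Their estimator has bias at least $T\delta/2$ even when it is given the exact sampled regressions.

\subsection{General estimation procedure}

We observe $N_0$ independent paths at the times $k\delta\le T$. They are divided into an evaluation set $J$ of size $N$ and a training set $J^c$. For a multiple $h$ of $\delta$, the training set yields estimates $\hat\Pi_k^h$ and $\hat\mu_k^h$, which are functions of $X_C(0),X_C(h),\dots,X_C(kh)$. Put $\hat G_k^h=X_\alpha(kh)-\hat\Pi_k^h$ and
\begin{equation}\label{eq.hatgamma}
\hat\gamma^h_{nh}=\frac1N\sum_{j\in J}\sum_{k<n}\hat G^h_{j,k}\,(\Delta_kX_{\beta,j}-h\hat\mu^h_{j,k}).
\end{equation}
For $h=\delta$ this is the estimator of \citet{liu}.

Fix an integer $r\ge\kappa$ and let $w_i=(-1)^{i-1}\binom ri$. The $r$th difference of a polynomial of degree less than $r$ vanishes, so
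\begin{equation}\label{eq.weights}
\sum_{i=1}^rw_i=1,\qquad \sum_{i=1}^rw_i\,i^l=0\quad(1\le l<r).
\end{equation}
Let $H=r!\,\delta$ and $\mathbb T=\{0,H,2H,\dots\}\cap[0,T]$. We take $\delta$ small enough that $rH\le T$.

For a function $f$ on $\mathbb T$, define a continuous function $\cI f$ on $[0,T]$ as follows. Between two neighbouring points of $\mathbb T$, it is the Lagrange interpolant of $f$ at $r+1$ consecutive points that include both. Beyond the last point, it is the interpolant at the last $r+1$ points. Our estimator is
\begin{equation}\label{eq.check}
\check\gamma=\cI\Big(\sum_{i=1}^rw_i\,\hat\gamma^{i\delta}\Big).
\end{equation}

\begin{algorithm}[htp]
\caption{Extrapolated estimation of the LCM}\label{alg.main}
\begin{algorithmic}[1]
\State \textbf{inputs:} sampled paths, a split $J\cup J^c$, an order $r$, a regression method.
\For{$i=1,\dots,r$}
\State Keep every $i$th observation of each path, and set $h=i\delta$.
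\State Fit $\hat\Pi^h$ and $\hat\mu^h$ on $J^c$. Compute $\hat\gamma^h$ on $J$ by \eqref{eq.hatgamma}.
\EndFor
\State \textbf{output:} $\check\gamma$ from \eqref{eq.check}.
\end{algorithmic}
\end{algorithm}

Each run of Alg.~\ref{alg.main} thins the conditioning history as well as the increments. This is what lets the weights correct for the information lost between past observations.

\section{Asymptotic analyses}\label{sec.asym}

We treat the sampling bias $\gamma^h-\gamma$ first, then the stochastic error $\hat\gamma^h-\gamma^h$, and finally combine them. Limits are taken as $N\to\infty$ and $\delta=\delta_N\to0$. The law of $X$ may change with $N$, so the results are uniform over any class on which the assumptions hold uniformly.

The following expansion is the central step.

\begin{proposition}\label{prop.expansion}
Let $P\in\cP_s$ and $\varrho=\min(2s,1)$.
\begin{enumerate}[label=(\roman*)]
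\item For every $\tau\in(0,T]$ there are numbers $c_l(\tau)$, bounded by $K$, such that for all $h$ with $\tau/h\in\mathbb N$,
\[
\Big|\gamma^h_\tau-\gamma_\tau-\sum_{1\le l<\kappa}c_l(\tau)h^l\Big|\le Kh^\kappa .
\]
\item $\|\gamma\|_{\cC^{s+1}}\le K$.
\item $\|G-G^h\|_2^2+\|\mu-\mu^h\|_2^2\le Kh^\varrho$ for all $h\le T$.
\end{enumerate}
\end{proposition}

We outline the argument. Sampling erases the path of $X_C$ inside every grid cell, and we expand in the number of erased cells. After each piece of the time axis is rescaled to unit length, the conditioning $\sigma$-field no longer depends on the lengths of the pieces. The expected conditional covariance is then a smooth function of these lengths. Erasing one cell changes it by a term of order $h^2$, plus $h$ times a quadratic form in the oscillation of the drift over that cell. Summed over cells, terms of the first kind give a polynomial in $h$ up to $O(h^{s+1})$. Terms of the second kind do the same if $s>1$, and contribute $O(h^{2s})$ if $s\le1$. This accounts for the two regimes in \eqref{eq.kappa}.

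For the stochastic error, we compare the regression estimators with their \emph{sampled} targets. From now on, norms of estimated processes are conditional on the training set.

\begin{assumption}\label{asm.rate}
For some $q>2$ and each $h\in\{\delta,2\delta,\dots,r\delta\}$,
\[
\|\hat\Pi^h-\Pi^h\|_q+\|\hat\mu^h-\mu^h\|_q+\sqrt N\,\|\hat\Pi^h-\Pi^h\|_2\,\|\hat\mu^h-\mu^h\|_2=o_P(1).
\]
\end{assumption}

This is the usual product rate condition, with no discretization error in it. Sec.~\ref{sec.est} constructs estimators that satisfy it however slowly $\delta$ decreases. Define
\[
Z_N(t)=\frac1{\sqrt N}\sum_{j\in J}(I_{j,t}-\gamma_t).
\]
This is the scaled error of an oracle that sees the continuous paths and knows $\Pi$ and $\mu$.

\begin{proposition}\label{prop.linear}
Let $dX_t=\lambda(t)dt+\Sigma dW_t$ with an arbitrary progressively measurable drift. Suppose that $\Sigma$ and each moment of $X_0$ and $\lambda(t)$ are bounded uniformly in $t$ and $N$. Let $h=i\delta$ with $i\le r$. If $\|G-G^h\|_2+\|\mu-\mu^h\|_2\to0$ and Asm.~\ref{asm.rate} holds, then
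\[
\max_{nh\le T}\big|\sqrt N(\hat\gamma^h_{nh}-\gamma^h_{nh})-Z_N(nh)\big|=o_P(1).
\]
\end{proposition}

Together, the two propositions give our main theorem.

\begin{theorem}\label{thm.main}
Along any sequence of laws in $\cP_s$ for which Asm.~\ref{asm.rate} holds,
\begin{equation}\label{eq.main}
\big\|\sqrt N(\check\gamma-\gamma)-Z_N\big\|_\infty\le K\sqrt N\,\delta^\kappa+o_P(1).
\end{equation}
In particular:
\begin{enumerate}[label=(\roman*)]
\item If the law is fixed, $\mathbb H_0$ holds and $N\delta^{2\kappa}\to0$, then $\sqrt N\check\gamma\toD U_0$ in $C[0,T]$, where $U_0$ is the centred continuous Gaussian martingale with variance function $\cV$.
\item For every $\varepsilon>0$ there is $K_\varepsilon$, not depending on the sequence, such that
\[
\limsup P\big\{\|\check\gamma-\gamma\|_\infty>K_\varepsilon(N^{-1/2}+\delta^\kappa)\big\}\le\varepsilon .
\]
\end{enumerate}
\end{theorem}

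For every $s>1/2$ we have $\kappa>1$, and the sampling condition is strictly weaker than \eqref{eq.old}. The condition on the regressions is also weaker at the step $\delta$. Indeed, for $t\in[k\delta,(k+1)\delta)$ we have $\Pi_k^\delta-\hat\Pi_k^\delta=\E(\hat G_k^\delta-G_t|\cF_k^\delta)$, and $\mu_k^\delta-\hat\mu_k^\delta$ is the average over this cell of $\E(\mu_t-\hat\mu_k^\delta|\cF_k^\delta)$. By Jensen's inequality, our errors are at most the errors $\|G-\hat G^\delta\|_q$ and $\|\mu-\hat\mu^\delta\|_q$ used by \citet{liu}. What we add to their setting is the structure in Def.~\ref{def.model}. Thm.~\ref{thm.lower} will show that no gain is possible without regularity in time.

Extrapolation does not change the limiting variance, so we estimate it on the original grid:
\[
\hat\cV=\Big\{\frac1{NT}\sum_{j\in J}\sum_k(\Delta_kX_{\beta,j})^2\Big\}\Big\{\frac\delta N\sum_{j\in J}\sum_k(\hat G^\delta_{j,k})^2\Big\}.
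\]

\begin{proposition}\label{prop.var}
We have $c\le\cV_T\le K$ on $\cP_s$. Under the conditions of Thm.~\ref{thm.main}, $\hat\cV-\cV_T=o_P(1)$.
\end{proposition}

\section{Conditional local independence testing}\label{sec.test}

We now insert $\check\gamma$ into the Local Covariance Test statistic of \citet{christgau}:
\[
\check T_N=\sqrt{N/\hat\cV}\ \|\check\gamma\|_\infty .
\]
Let $S$ be the supremum of the absolute value of a standard Brownian motion on $[0,1]$.\footnote{\citet{liu} write the supremum over $[0,T]$. After division by $\sqrt{\cV_T}$, Brownian scaling gives $[0,1]$ for every $T$.} At level $\alpha_0\in(0,1)$, we reject when $\check T_N$ exceeds the $(1-\alpha_0)$-quantile $z$ of $S$.

\subsection{Type I and type II error control}

\begin{theorem}\label{thm.test}
Consider a sequence of laws in $\cP_s$ for which Asm.~\ref{asm.rate} holds.
\begin{enumerate}[label=(\roman*)]
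\item If every law satisfies $\mathbb H_0$ and $N\delta^{2\kappa}\to0$, then $\check T_N\toD S$ and $P(\check T_N>z)\to\alpha_0$.
\item For every $\varepsilon>0$ there is $K_{\varepsilon,\alpha_0}$, not depending on the sequence, such that $\|\gamma\|_\infty\ge K_{\varepsilon,\alpha_0}(N^{-1/2}+\delta^\kappa)$ implies $\liminf P(\check T_N>z)\ge1-\varepsilon$.
\end{enumerate}
\end{theorem}

When $N\delta^{2\kappa}\to0$, \eqref{eq.main} and Prop.~\ref{prop.var} also give $\check T_N=\{1+o_P(1)\}T_N^*+o_P(1)$, where $T_N^*=\|Z_N+\sqrt N\gamma\|_\infty/\sqrt{\cV_T}$ is the statistic of the oracle. Coarse sampling thus causes no asymptotic loss of local power.

\subsection{Sharpness of the sampling condition}

The term $\delta^\kappa$ is a limit of the data, whatever the method and the number of paths.

\begin{theorem}\label{thm.lower}
Suppose that $s\ge1$ or that $V\ne C\cup\{\alpha\}$. For every sufficiently small $\delta$ there are $P_0,P_1\in\cP_s^{\rm G}$ such that $P_0$ satisfies $\mathbb H_0$, $\|\gamma(P_1)\|_\infty\ge c\delta^\kappa$, and $(X_{k\delta})_{k\delta\le T}$ has the same law under $P_0$ and $P_1$.
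\end{theorem}

Both laws are linear SDEs with $\Sigma=I$, and all $d$ coordinates may be recorded. For $s\ge1$, the LCM of $P_1$ oscillates between the grid points. For $s<1$, the unrecorded fluctuations of $X_\beta$ carry joint information on $X_\alpha$ and a latent process. This shifts even the terminal value $\gamma_T$, by order $\delta^{2s}$.

\begin{corollary}\label{cor.necessary}
Assume the condition of Thm.~\ref{thm.lower}.
\begin{enumerate}[label=(\roman*)]
\item If $N\delta^{2\kappa}\not\to0$, no estimator $\tilde\gamma$ based on the sampled paths satisfies $\|\sqrt N(\tilde\gamma-\gamma)-Z_N\|_\infty=o_P(1)$ along every sequence in $\cP_s^{\rm G}$.
\item If $N\delta^{2\kappa}\to\infty$, then for every fixed $A>0$ and all large $N$, a test of level $\alpha_0$ on $\cP_s^{\rm G}$ has power at most $\alpha_0$ against some law in $\cP_s^{\rm G}$ with $\|\gamma\|_\infty\ge AN^{-1/2}$.
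\end{enumerate}
\end{corollary}

\subsection{Extension to cross-fitting}

Divide the paths into a fixed number of folds of equal size, and suppose that Asm.~\ref{asm.rate} holds with each fold in the role of $J$. Average the resulting estimators $\check\gamma$, and likewise $\hat\cV$. Averaging \eqref{eq.main} over the folds gives the same bound with $N_0$ in place of $N$ and with $Z_{N_0}$ formed from all paths. Thms.~\ref{thm.main} and \ref{thm.test} therefore hold for the cross-fitted test at the full sample size, with unchanged proofs.

\section{A nonparametric filtering estimator}\label{sec.est}

In this section, we verify Asm.~\ref{asm.rate} on the whole class $\cP_s^{\rm G}$, with unknown drift, diffusion matrix and initial law. We take $|J^c|=N$ and assume
\begin{equation}\label{eq.zeta}
\zeta:=\frac1s+\frac dm<2,
\end{equation}
which holds for any $s>1/2$ once $m$ is large. We may suppose that $\delta\ge1/N$. Otherwise we thin the data to a step in $[1/N,2/N)$. Since $\kappa>1$, this adds only $o(1)$ to the right side of \eqref{eq.main}.

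The drift need not be identifiable from the recorded coordinates. We therefore select among the \emph{filters} of finitely many candidate models. Put $L=\log N$ and $\eta=N^{-1/(2+\zeta)}$. Choose a minimal set of admissible drifts that approximates every admissible drift within $\eta$, uniformly on $[0,T]\times[-L,L]^d$. Choose minimal $1/N$-nets of the admissible values of $\Gamma$ and of the initial mean and covariance. Let $\mathcal M\subset\cP_s^{\rm G}$ be the resulting finite set of laws.

Let $\delta_1=\delta/\lceil N\delta\rceil\in[1/(2N),1/N]$, let $\underline t=\delta_1\lfloor t/\delta_1\rfloor$, and let $[\cdot]_L$ denote clipping to $[-L,L]$. A law $P'\in\mathcal M$ with drift $b'$ defines the candidates
\begin{equation}\label{eq.candidates}
\Pi'_k=\E_{P'}\big\{[X_\alpha(kh)]_L\,\big|\,\cF_k^h\big\},\qquad
\mu'_k=\E_{P'}\Big\{\Big[\frac1h\int_{kh}^{(k+1)h}b'_\beta(\underline t,X_{\underline t})\,dt\Big]_L\,\Big|\,\cF_k^h\Big\}.
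\end{equation}
We take $\hat\Pi^h$ and $\hat\mu^h$ to be candidates that minimize, respectively, the training averages of
\begin{equation}\label{eq.loss}
\sum_k\big\{h(\Pi'_k)^2-2h\Pi'_kX_\alpha(kh)\big\}\qquad\text{and}\qquad\sum_k\big\{h(\mu'_k)^2-2\mu'_k\Delta_kX_\beta\big\}.
\end{equation}

\begin{proposition}\label{prop.est}
Assume \eqref{eq.zeta}. For $h\in\{\delta,\dots,r\delta\}$, with probability tending to one uniformly over $\cP_s^{\rm G}$,
\[
\|\hat\Pi^h-\Pi^h\|_2+\|\hat\mu^h-\mu^h\|_2\le(\log N)^KN^{-1/(2+\zeta)} .
\]
Asm.~\ref{asm.rate} holds with $q=4$ along every sequence in $\cP_s^{\rm G}$.
\end{proposition}

This leads to a statement with no assumption on estimators. Define
\[
\mathfrak R(\rho)=\inf_\varphi\Big\{\sup_{P\in\cP_s^{\rm G}:\ \mathbb H_0}\E_P\varphi+\sup_{P\in\cP_s^{\rm G}:\ \|\gamma\|_\infty\ge\rho}\E_P(1-\varphi)\Big\},
\]
where $\varphi$ ranges over all tests based on $2N$ paths of $X_{C\cup\{\alpha\}}$ sampled at step $\delta$.

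\begin{theorem}\label{thm.minimax}
Assume \eqref{eq.zeta}, and that $s\ge1$ or $V\ne C\cup\{\alpha\}$. Let $\delta\to0$ at any rate, and put
\[
\rho_N=N^{-1/2}+\delta^{\min(2s,\,s+1)} .
\]
For every $\varepsilon>0$ there are $c_\varepsilon,K_\varepsilon>0$ such that
\[
\liminf\mathfrak R(c_\varepsilon\rho_N)\ge1-\varepsilon,\qquad\limsup\mathfrak R(K_\varepsilon\rho_N)\le\varepsilon .
\]
\end{theorem}

\section{Conclusion}\label{sec.concl}

Running the local covariance estimator at a few sampling steps and combining the results replaces the condition $N\delta^2\to0$ by $N\delta^{2\min(2s,s+1)}\to0$. The critical values and the local power are unchanged, and the new exponent is optimal.

Some questions remain. We have not determined the optimal exponent for $s<1$ without latent coordinates, nor constructed regression estimators for $s\le1/2$. Our bounds are asymptotic, with constants that grow with $r$, and we have not studied the test numerically. The estimator of Sec.~\ref{sec.est} searches a very large set and serves to establish the rate. In practice it can be replaced by any method that satisfies Asm.~\ref{asm.rate}. Finally, as in earlier work on the LCM, power is guaranteed only against alternatives with $\gamma\not\equiv0$.

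\newpage
\begin{center}{\huge\bf Appendix}\end{center}
\appendix

We use two standard facts. First, let $P,P'$ be the laws of two SDEs with the same $\Sigma$ and initial law, and with predictable drifts $\lambda,\lambda'$ of at most linear growth in the running supremum of the path. Girsanov's theorem applies \citep[Cor.~3.5.16]{ks} and gives
\begin{equation}\label{eq.kl}
\mathrm{KL}(P\|P')=\tfrac12\,\E_P\int_0^T|\Sigma^{-1}(\lambda-\lambda')|^2dt .
\end{equation}
Second, let $dX_t=\Phi(t)X_tdt+dW_t$ with $\Phi$ continuous and $X_0\sim\mathcal N(0,I)$, and put $U=V\setminus C$. Then $y_t=\Cov\{X_U(t)|\cF_t\}$ is deterministic, $y_0=I$, and
\begin{equation}\label{eq.riccati}
\dot y=\Phi_{UU}y+y\Phi_{UU}^\top+I-y\Phi_{CU}^\top\Phi_{CU}y
\end{equation}
\citep[Thm.~12.7]{ls}. In this case $\dot\gamma_t=\E\{G_t\lambda_\beta(t)\}=\Phi_{\beta U}(t)\,y_t\,e_\alpha$, where $e_\alpha$ is a coordinate vector.

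\section{Proof of Section~\ref{sec.setup}}\label{app.setup}

\begin{proof}[Proof of Prop.~\ref{prop.example}]
The drift $\lambda_3=X_2$ is $\cF_t$-adapted, so $\mathbb H_0$ holds and $\mu=X_2$. Equation \eqref{eq.riccati} reads $\dot y=1-y^2$, so $y\equiv1$ and $\E(G_k^\delta)^2\ge1$. Given the full past at time $k\delta$, the mean of $\Delta_kX_3$ is $\delta X_2(k\delta)+\delta^2X_1(k\delta)/2$. Hence
\[
\gamma_T^\delta=\frac{\delta^2}2\sum_k\E(G_k^\delta)^2\ge\frac{T\delta}2 .
\]
The Kalman--Bucy equation $d\Pi=dX_2-\Pi\,dt$ gives $dG=-G\,dt+dW_1-dW_2$. Given the full past at $k\delta$, the variances of $G_{k\delta+u}$ and $\mu_{k\delta+u}$ are therefore $1-e^{-2u}$ and at least $u$. Integrating over the cells bounds both $\|G-\hat G\|_2^2$ and $\|\mu-\hat\mu\|_2^2$ from below by $c\delta$.
\end{proof}

\section{Proof of Section~\ref{sec.asym}}

\subsection{Proof of Prop.~\ref{prop.expansion}}

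Put $g_u=b_\beta(u,\cdot)$. The residuals are conditionally centred and future Brownian increments are independent of the past. Thus
\begin{equation}\label{eq.cov}
\begin{aligned}
\gamma_\tau&=\int_0^\tau\E\,\Cov\{X_\alpha(u),g_u(X_u)|\cF_u\}\,du,\\
\gamma_{nh}^h&=\sum_{k<n}\int_{kh}^{(k+1)h}\E\,\Cov\{X_\alpha(kh),g_u(X_u)|\cF_k^h\}\,du .
\end{aligned}
\end{equation}
All our estimates concern expected conditional covariances of this kind.

\paragraph{Reduction to compact support.}
Let $\chi$ be smooth, equal to one on the unit ball and zero outside the ball of radius two. For $\Lambda\ge1$, replace the drift by $\chi(x/\Lambda)b(t,x)$, and leave $g_u$ unchanged in \eqref{eq.cov}. The norm of the new drift is at most $K$. The two solutions agree until they leave the ball of radius $\Lambda$. By \eqref{eq.tail}, the laws converge in total variation as $\Lambda\to\infty$, with uniformly bounded moments.

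Expected conditional covariances converge as well. By polarization it suffices to consider $\E\Var(Y|\cH)=\inf_Z\E(Y-Z)^2$, where $Z$ is $\cH$-measurable. If $|Y|\le L$, we may restrict to $|Z|\le L$, so the infimum changes by at most $4L^2$ times the total variation distance. Clipping a general $Y$ at $\pm L$ changes the square root of the infimum by at most $(\E Y^4)^{1/2}/L$.

It therefore suffices to prove the estimates for the truncated drift, with constants independent of $\Lambda$. Part (i) passes to the limit along a subsequence on which the bounded coefficients converge, and part (ii) by the Arzelà--Ascoli theorem. From now on $b$ is the truncated drift, and $\gamma,\gamma^h$ are the right sides of \eqref{eq.cov}.

\paragraph{Rescaling the pieces.}
Let $\cA$ be the Banach space of continuous maps from $[0,1]$ to the $\R^d$-valued functions in $\cB$ that vanish for $|x|\ge2\Lambda$, with the supremum norm. We call its elements \emph{profiles}. Fix $p\le2\lceil\kappa\rceil+2$. Under a reference measure $Q$, let $X_0$ have its given law, and let $B^1,\dots,B^p$ be Brownian motions on $[0,1]$ with covariance $\Gamma$, all independent. For $\epsilon\in\R^p$ and $a\in\cA^p$, set $\xi_0(1)=X_0$ and
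\begin{align*}
\xi_i(v)&=\xi_{i-1}(1)+\epsilon_iB_v^i,\\
\ell&=\sum_{i=1}^p\Big\{\epsilon_i\int_0^1a_i(v,\xi_i(v))^\top\Gamma^{-1}dB_v^i-\frac{\epsilon_i^2}2\int_0^1|\Sigma^{-1}a_i(v,\xi_i(v))|^2dv\Big\}.
\end{align*}
Under the probability measure $P_{\epsilon,a}=e^\ell Q$, there are Brownian motions $\tilde B^i$ with covariance $\Gamma$ such that
\begin{equation}\label{eq.tilted}
dB^i=\epsilon_ia_i(v,\xi_i)\,dv+d\tilde B^i,\qquad d\xi_i=\epsilon_i^2a_i(v,\xi_i)\,dv+\epsilon_i\,d\tilde B^i .
\end{equation}
Suppose that $[0,u]$ is cut into consecutive pieces with left endpoints $u_i$ and lengths $x_i$. If
\begin{equation}\label{eq.profile}
\epsilon_i=\sqrt{x_i},\qquad a_i(v,\cdot)=b(u_i+vx_i,\cdot),
\end{equation}
then $\{\xi_i(v)\}_{i,v}$ has the law of $\{X_{u_i+vx_i}\}_{i,v}$.

Given \emph{observation sets} $S_i\subseteq[0,1]$, let $\cH$ be generated by $X_C(0)$ and the variables $B_C^i(v)$ with $v\in S_i$. This $\sigma$-field does not depend on $(\epsilon,a)$. We always have $1\in S_i$ for $i<p$. Under \eqref{eq.profile}, conditioning on $\cH$ thus amounts to observing $X_C$ at time zero and at the times $u_i+vx_i$, $v\in S_i$. A piece of length zero adds only independent noise. For $i_0\le p$ and scalar $f,g\in\cB$, define
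\[
\Psi(\epsilon,a,f,g)=\E_{\epsilon,a}\Cov_{\epsilon,a}\big\{f(\xi_{i_0}(1)),\,g(\xi_p(1))\,\big|\,\cH\big\}.
\]
Call such a function \emph{$k$-smooth} if it is $k$ times continuously Fréchet differentiable, and if it and these derivatives are bounded on bounded sets, uniformly in $\Lambda$, in the observation sets, and in the admissible $\Gamma$ and initial laws. Put
\[
m'=\lfloor(m-1)/2\rfloor\ge3\lceil s\rceil+2 .
\]

\begin{lemma}\label{lem.smooth}
$\Psi$ is even in each $\epsilon_i$. As a function of $(x,a,f,g)$, with $x_i=\epsilon_i^2\in[0,\infty)$, it is $m'$-smooth.
\end{lemma}

\begin{proof}
The variable $\ell$ is a polynomial of degree two in $a$. Its $\epsilon$-derivatives of order at most $m$ are sums of Itô and Lebesgue integrals. Their integrands are products of one or two spatial derivatives of $a_i$ at $\xi_i(v)$ with polynomials in $\epsilon$, $B^i_v$ and $B_1^j$, $j<i$. In particular they are adapted. The Burkholder--Davis--Gundy (BDG) inequality bounds them in every $L_k(Q)$, locally uniformly, as linear or bilinear forms in $a$. Hence $\ell$ is $m-1$ times continuously differentiable as a map into every $L_k(Q)$, $k<\infty$. The same holds for $f(\xi_{i_0}(1))$ and $g(\xi_p(1))$.

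For fixed $\Lambda$ the profiles are bounded, so $e^{\pm\ell}$ has locally bounded moments of all orders. Also $1/\E_Q(e^\ell|\cH)\le\E_Q(e^{-\ell}|\cH)$. By Hölder's inequality, we may therefore differentiate Bayes' formula
\[
\langle Y\rangle:=\E_{\epsilon,a}(Y|\cH)=\E_Q(e^\ell Y|\cH)/\E_Q(e^\ell|\cH)
\]
$m-1$ times in every $L_k(Q)$. For any directional derivative $\partial$,
\begin{equation}\label{eq.rules}
\partial\langle Y\rangle=\langle\partial Y\rangle+\langle Y\partial\ell\rangle-\langle Y\rangle\langle\partial\ell\rangle,\qquad
\partial\,\E_{\epsilon,a}Y=\E_{\epsilon,a}(\partial Y+Y\partial\ell).
\end{equation}

We now obtain bounds free of $\Lambda$ and $\cH$. By \eqref{eq.rules}, every derivative of $\Psi$ is a finite sum of $P_{\epsilon,a}$-expectations of expressions built, by products and by $\langle\cdot\rangle$, from $f(\xi_{i_0}(1))$, $g(\xi_p(1))$, their derivatives, and derivatives of $\ell$. Hölder's and Jensen's inequalities bound it by moments of these variables under $P_{\epsilon,a}$. By \eqref{eq.tilted}, linear growth and Gronwall's inequality, all moments of $\sup_v|\xi_i(v)|$ and $\sup_v|B^i_v|$ under $P_{\epsilon,a}$ are bounded independently of $\Lambda$. Substituting \eqref{eq.tilted} into the Itô integrals and applying BDG bounds the moments of the derivatives of $\ell$. Thus $\Psi$ is $(m-1)$-smooth in $(\epsilon,a,f,g)$.

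The reflection $B^i\mapsto-B^i$ preserves $Q$ and $\cH$. Combined with $\epsilon_i\mapsto-\epsilon_i$, it also preserves $\xi$ and $\ell$. So $\Psi$ is even in $\epsilon_i$. As in \citet{whitney},
\[
\partial_{x_i}\Psi=\frac{\partial_{\epsilon_i}\Psi}{2\epsilon_i}=\frac12\int_0^1(\partial_{\epsilon_i}^2\Psi)(\dots,\theta\epsilon_i,\dots)\,d\theta .
\]
The right side is again even in every coordinate of $\epsilon$, and has two fewer derivatives. Iterating proves the lemma.
\end{proof}

We say that piece $i$ is \emph{erased} when $S_i$ is changed from $[0,1]$ to $\{1\}$. We say that a function $\Xi$ is \emph{quadratic in the oscillation of $a_i$} if
\begin{equation}\label{eq.hom}
\Xi(\dots,\theta a_i+\bar a,\dots)=\theta^2\,\Xi(\dots,a_i,\dots)
\end{equation}
for all $\theta\in\R$ and all profiles $\bar a$ that are constant in $v$.

\begin{lemma}\label{lem.one}
Let $D$ be the change in $\Psi$ caused by erasing piece $i$. Then $D|_{x_i=0}=0$, and $\partial_{x_i}D|_{x_i=0}$ is quadratic in the oscillation of $a_i$.
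\end{lemma}

\begin{proof}
Let $\cH'\subset\cH$ be the $\sigma$-field after erasure, with conditional expectation $\langle\cdot\rangle'$. Abbreviate $f=f(\xi_{i_0}(1))$ and put $Y_f=\langle f\rangle-\langle f\rangle'$. Define $Y_g$ likewise. The law of total covariance gives $D=\E_{\epsilon,a}(Y_fY_g)$.

Set $\epsilon_i=0$. Then $\ell,f,g$ are functions of $\omega=(X_0,(B^j)_{j\ne i})$ and do not involve $a_i$. So $P_{\epsilon,a}$ does not depend on $a_i$, and under it $B^i$ is a Brownian motion independent of $\omega$. It follows that $\langle\cdot\rangle$ and $\langle\cdot\rangle'$ agree on functions of $\omega$. They also agree on variables of the form $F(\omega)^\top B_1^i$, because
\[
\E\{B_1^i\mid B_C^i(v),\ 0\le v\le1\}=\Gamma_{VC}\Gamma_{CC}^{-1}B_C^i(1).
\]
In particular $Y_f=Y_g=0$ at $\epsilon_i=0$. Expanding $D$ to second order in $\epsilon_i$ gives
\[
D|_{x_i=0}=0,\qquad\partial_{x_i}D|_{x_i=0}=\E_{\epsilon,a}(\partial_{\epsilon_i}Y_f\,\partial_{\epsilon_i}Y_g)\big|_{\epsilon_i=0}.
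\]

Later pieces depend on $\epsilon_i$ only through the shift $\epsilon_iB_1^i$. Hence, at $\epsilon_i=0$,
\[
\partial_{\epsilon_i}f=F_1(\omega)^\top B_1^i,\qquad
\partial_{\epsilon_i}\ell=F_2(\omega)^\top B_1^i+\mathcal L(a_i),\qquad
\mathcal L(a_i):=\int_0^1a_i(v,\xi_{i-1}(1))^\top\Gamma^{-1}dB_v^i,
\]
for some $F_1,F_2$. When we apply \eqref{eq.rules} to $Y_f$, the terms containing $F_1$ and $F_2$ cancel. What remains is
\[
\partial_{\epsilon_i}Y_f=\Cov_{\epsilon,a}\{f,\mathcal L(a_i)|\cH\}-\Cov_{\epsilon,a}\{f,\mathcal L(a_i)|\cH'\}.
\]
This is linear in $a_i$. It vanishes when $a_i$ is constant in $v$, since $\mathcal L(a_i)$ then has the form $F(\omega)^\top B_1^i$. The same holds for $g$, and \eqref{eq.hom} follows.
\end{proof}

\begin{lemma}\label{lem.many}
Let $A$ be a set of $j\le m'/2$ fully observed pieces. For $A'\subseteq A$, let $\Psi_{A'}$ be obtained by erasing the pieces in $A'$. Then
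\[
\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\Psi_{A'}=\sum_{E\subseteq A}\Big(\prod_{i\in E}x_i\prod_{i\in A\setminus E}x_i^2\Big)\Xi_E ,
\]
where $\Xi_E$ is $(m'-2j)$-smooth and is quadratic in the oscillation of $a_i$ for each $i\in E$.
\end{lemma}

\begin{proof}
Call the left side $D$. For each $i\in A$ it is a linear combination of changes caused by erasing piece $i$, so it has both properties in Lem.~\ref{lem.one}. Define the operators
\[
\mathcal T_iD=\partial_{x_i}D|_{x_i=0},\qquad \mathcal T_i'D=\int_0^1(1-\theta)(\partial_{x_i}^2D)(\dots,\theta x_i,\dots)\,d\theta .
\]
Taylor's formula gives $D=(x_i\mathcal T_i+x_i^2\mathcal T_i')D$. Operators with different indices commute. Applying the identity for every $i\in A$ gives the expansion, with $\Xi_E=\prod_{i\in E}\mathcal T_i\prod_{i\in A\setminus E}\mathcal T_i'D$. Smoothness follows from Lem.~\ref{lem.smooth}. Property \eqref{eq.hom} of $\mathcal T_iD$ holds identically in the other lengths, so the other operators preserve it.
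\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop.expansion}]
The profile in \eqref{eq.profile} is a $\cC^s$ function of $(u_i,x_i)$ with values in $\cA$, and $g_u$ is a $\cC^s$ function of $u$. Both have norm at most $K$. Composition with a $\lceil s\rceil$-smooth function preserves this regularity. Applying Lem.~\ref{lem.smooth} to the single piece $[0,u]$ therefore gives $\|\dot\gamma\|_{\cC^s}\le K$, which is (ii).

\emph{Step 1: expansion in erased cells.}
Let $\tau=nh$. Fix $k<n$ and $w\in[0,1]$, and put $t=kh$ and $u=t+wh$. Write $[k]=\{0,\dots,k-1\}$. For $A\subseteq[k]$, let $\cH_A$ be generated by $X_C$ on $[0,t]\setminus\bigcup_{i\in A}(ih,(i+1)h)$, and define
\[
\Theta(A)=\Theta_{k,w}(A)=\E\,\Cov\{X_\alpha(t),g_u(X_u)|\cH_A\}.
\]
Since $\cH_{[k]}=\cF_k^h$, \eqref{eq.cov} gives
\begin{equation}\label{eq.difference}
\gamma_\tau^h-\gamma_\tau=h\sum_{k<n}\int_0^1\big\{\Theta_{k,w}([k])-\dot\gamma_{kh+wh}\big\}\,dw .
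\end{equation}
Let $\nabla_i\Theta(A)=\Theta(A\cup\{i\})-\Theta(A)$ and $\nabla_A=\prod_{i\in A}\nabla_i$. Every set function satisfies the telescoping identity
\begin{equation}\label{eq.telescope}
\Theta([k])=\Theta(\emptyset)+\sum_{i<k}\nabla_i\Theta([i]).
\end{equation}
Apply it again to each $\nabla_i\Theta([i])$, and continue. With $j_*=\lceil\kappa\rceil$ and $A$ ranging over subsets of $[k]$, we obtain
\begin{equation}\label{eq.cluster}
\Theta([k])=\Theta(\emptyset)+\sum_{1\le|A|<j_*}\nabla_A\Theta(\emptyset)+\sum_{|A|=j_*}\nabla_A\Theta([\min A]).
\end{equation}
Note that $j_*\le\lceil s\rceil+1$, so $m'-2j_*\ge\lceil s\rceil$.

\emph{Step 2: the size of each term.}
Let $A=\{k_1<\dots<k_j\}$ with $1\le j\le j_*$, and put $t_i=k_ih$. Cut $[0,u]$ at the points $t_1,t_1+h,\dots,t_j,t_j+h,t$. This gives $2j+2$ pieces, some possibly of length zero. The last piece has an empty observation set. The first is fully observed for $\nabla_A\Theta(\emptyset)$, and is observed at its grid points for $\nabla_A\Theta([\min A])$. In both cases Lem.~\ref{lem.many} applies to the $j$ cells, each of length $h$.

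Let $s_1=\min(s,1)$. The rescaled oscillation of the drift on the cell starting at $t_i$ is the profile
\[
\tilde a_i(v)=h^{-s_1}\{b(t_i+vh,\cdot)-b(t_i,\cdot)\},
\]
whose norm is at most $K$. By \eqref{eq.hom}, either difference equals
\begin{equation}\label{eq.term}
\sum_{E\subseteq A}h^{2j+(2s_1-1)|E|}\,\tilde\Xi_E ,
\end{equation}
where $\tilde\Xi_E$ is $\Xi_E$ evaluated with the profiles $\tilde a_i$ on the cells in $E$. Each $\tilde\Xi_E$ is bounded by $K$, so \eqref{eq.term} is $O(h^{(1+\varrho)j})$.

The last sum in \eqref{eq.cluster} has at most $(T/h)^{j_*}$ terms, and is therefore $O(h^{\varrho j_*})$. This is $O(h^\kappa)$, because either $\varrho=1$, or $s<1/2$ and $\varrho=\kappa$.

\emph{Step 3: the terms with $1\le j<j_*$.}
For $\nabla_A\Theta(\emptyset)$, the observation sets do not depend on the positions of the cells. Hence neither do the functions $\Xi_E$, once $E$ is identified with a subset of $\{1,\dots,j\}$. For fixed $w$, the endpoints and lengths of the pieces are linear in $(t_1,\dots,t_j,t,h)$ on the convex polytope
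\[
h\ge0,\quad t_1\ge0,\quad t_i+h\le t_{i+1}\ (i<j),\quad t_j+h\le t,\quad t+h\le T .
\]
Put $\phi_{j,E}=\int_0^1\tilde\Xi_E\,dw$. The contribution of $(j,E)$ to \eqref{eq.difference} is
\begin{equation}\label{eq.contribution}
h^{j+(2s_1-1)|E|}\cdot h^{j+1}\sum_{0\le k_1<\dots<k_j<k<n}\phi_{j,E}(k_1h,\dots,k_jh,kh,h).
\end{equation}
A $\cC^\sigma$ function on the polytope extends to the whole space with comparable norm, by Whitney's extension theorem \citep[Ch.~VI, Thm.~4]{stein}. So Lem.~\ref{lem.sums} applies to the second factor whenever $\phi_{j,E}\in\cC^\sigma$. There are three cases.
\begin{itemize}
\item If $E=\emptyset$, then $\phi_{j,E}\in\cC^s$ and the first factor is $h^j$ with $j\ge1$. Thus \eqref{eq.contribution} is a polynomial in $h$ without constant term, plus $O(h^{s+1})$.
\item If $E\ne\emptyset$ and $s>1$, then $\tilde a_i(v)=\int_0^v\partial_tb(t_i+v'h,\cdot)\,dv'$ is a $\cC^{s-1}$ function of $(t_i,h)$. So $\phi_{j,E}\in\cC^{s-1}$. The first factor is $h^{j+|E|}$ with $j+|E|\ge2$, and the same conclusion holds.
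\item If $E\ne\emptyset$ and $s\le1$, the first factor is $h^{j-|E|+2s|E|}$ and the second is bounded. Thus \eqref{eq.contribution} is $O(h^{2s})$.
\end{itemize}

\emph{Step 4: the term with no erased cell.}
Use the two pieces $[0,t]$ and $[t,u]$, with $f(x)=x_\alpha$ and $g=g_u$. Then $\Theta(\emptyset)$ is a value of $\Psi$ with $(i_0,S_2)=(1,\emptyset)$, and $\dot\gamma_u$ is a value of $\Psi$ with $(i_0,S_2)=(2,[0,1])$. These two functions agree identically at $x_2=0$. Their difference is therefore $x_2=wh$ times an $(m'-1)$-smooth function. Hence
\[
\int_0^1\{\Theta_{k,w}(\emptyset)-\dot\gamma_{kh+wh}\}\,dw=h\,\phi(kh,h),\qquad\|\phi\|_{\cC^s}\le K .
\]
By extension and Lem.~\ref{lem.sums}, its contribution to \eqref{eq.difference} is again a polynomial without constant term, plus $O(h^{s+1})$.

All these polynomials have bounded coefficients that do not depend on $h$. Adding Steps 2--4, and absorbing the monomials of degree at least $\kappa$ into the remainder, proves (i).

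\emph{Step 5: proof of (iii).}
Let $\|g\|_\cB\le K$, and now take $\Theta(A)=\E\Var\{g(X_u)|\cH_A\}$. The bound of Step 2 with $j=1$, inserted in \eqref{eq.telescope}, gives $|\Theta([k])-\Theta(\emptyset)|\lesssim h^\varrho$. The argument of Step 4 gives $|\Theta(\emptyset)-\E\Var\{g(X_u)|\cF_u\}|\lesssim h$. By Pythagoras' theorem,
\[
\E\big|\E\{g(X_u)|\cF_u\}-\E\{g(X_u)|\cF_k^h\}\big|^2\lesssim h^\varrho .
\]
The left side is a difference of expected conditional variances, so the bound also holds without truncation. Take $g(x)=x_\alpha$ and $g=g_u$. For $u,u'$ in one cell,
\[
\E|X_u-X_{u'}|^2\lesssim h,\qquad\E|\lambda_\beta(u)-\lambda_\beta(u')|^2\lesssim h+h^{2s_1}\lesssim h^\varrho .
\]
Since $\mu_k^h$ is the average over the cell of $\E\{\lambda_\beta(u')|\cF_k^h\}$, part (iii) follows.
\end{proof}

\subsection{Proof of Prop.~\ref{prop.linear}}

\begin{proof}
We condition on the training set, and let constants depend on the assumed moment bounds. Put $p_k=\Pi_k^h-\hat\Pi_k^h$, $v_k=\mu_k^h-\hat\mu_k^h$ and $D_k=\Delta_kX_\beta-h\mu_k^h$. Every moment of $G_k^h$, $\mu_k^h$ and $D_k/\sqrt h$ is bounded. We have
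\[
\sqrt N\hat\gamma_{nh}^h-\frac1{\sqrt N}\sum_{j\in J}I_{j,nh}^h=\frac1{\sqrt N}\sum_{j\in J}\sum_{k<n}\big(p_{j,k}D_{j,k}+hG_{j,k}^hv_{j,k}+hp_{j,k}v_{j,k}\big)=:R_{1,n}+R_{2,n}+R_{3,n}.
\]
Since $\beta\in C$, the $D_k$ are martingale differences for $(\cF_k^h)$. Doob's and Hölder's inequalities give
\[
\E\max_nR_{1,n}^2\le4\sum_k\E(p_k^2D_k^2)\lesssim\|p\|_q^2 .
\]
Since $\E(G_k^h|\cF_k^h)=0$, the variables $G_{j,k}^hv_{j,k}$ are centred, and they are independent over $j$. Hence
\[
\E\max_n|R_{2,n}|\le\sum_kh\{\E(G_k^hv_k)^2\}^{1/2}\lesssim\|v\|_q .
\]
Finally, $\E\max_n|R_{3,n}|\le\sqrt N\|p\|_2\|v\|_2$. All three remainders are $o_P(1)$ by Asm.~\ref{asm.rate}.

It remains to replace $I^h$ by $I$. Let $Y_j$ be independent copies of $Y_t=\int_0^tf_u\,du+\int_0^tg_u\,d(\Sigma W)_\beta(u)$. A variance bound for the first integral and Doob's inequality for the second give
\begin{equation}\label{eq.maximal}
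\E\sup_t\Big|\frac1{\sqrt N}\sum_{j\in J}(Y_{j,t}-\E Y_t)\Big|\lesssim\|f\|_2+\|g\|_2 .
\end{equation}
At the grid points, $I^h-I$ equals such a process with $g=G^h-G$ and $f=G^h(\lambda_\beta-\mu^h)-G(\lambda_\beta-\mu)$. The differences $G^h-G$ and $\mu^h-\mu$ tend to zero in $\|\cdot\|_2$ and are bounded in $\|\cdot\|_8$, so they tend to zero in $\|\cdot\|_4$. Thus $\|f\|_2+\|g\|_2\to0$, which completes the proof.
\end{proof}

\subsection{Proof of Thm.~\ref{thm.main}}

\begin{lemma}\label{lem.clt}
Along any sequence in $\cP_s$, we have $\E\|Z_N\|_\infty\le K$, and $(Z_N)$ is tight in $C[0,T]$. Every subsequence has a further subsequence along which the covariance functions converge and $Z_N$ converges in law to the centred Gaussian process with the limiting covariance.
\end{lemma}

\begin{proof}
The first claim is \eqref{eq.maximal}. BDG gives $\E|I_t-I_{t'}|^4\lesssim|t-t'|^2$. Expanding the fourth moment of an independent sum gives the same bound for $Z_N$, so Kolmogorov's criterion yields tightness. The covariance functions are bounded and equicontinuous, and so converge along a subsequence. Lyapunov's central limit theorem identifies the finite-dimensional limits.
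\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm.main}]
Every $\tau\in\mathbb T$ is a multiple of each of $\delta,\dots,r\delta$. Prop.~\ref{prop.expansion}(i) and \eqref{eq.weights} give
\[
\max_{\tau\in\mathbb T}\Big|\sum_iw_i\gamma_\tau^{i\delta}-\gamma_\tau\Big|\lesssim\delta^\kappa .
\]
Prop.~\ref{prop.linear} applies at each step, by \eqref{eq.tail} and Prop.~\ref{prop.expansion}(iii). It gives the same process $Z_N$ each time, and $\sum_iw_i=1$. Therefore
\begin{equation}\label{eq.ongrid}
\max_{\tau\in\mathbb T}\Big|\sqrt N\Big(\sum_iw_i\hat\gamma_\tau^{i\delta}-\gamma_\tau\Big)-Z_N(\tau)\Big|\le K\sqrt N\delta^\kappa+o_P(1).
\end{equation}

The value $\cI f(t)$ is a linear combination, with bounded coefficients, of $r+1$ values of $f$ within distance $(r+1)H$ of $t$. Moreover, $\cI$ reproduces polynomials of degree at most $r$. Taylor's theorem and Prop.~\ref{prop.expansion}(ii) give $\|\cI\gamma-\gamma\|_\infty\lesssim\delta^\kappa$. Also,
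\[
\|\cI Z_N-Z_N\|_\infty\lesssim\sup_{|t-t'|\le(r+1)H}|Z_N(t)-Z_N(t')|=o_P(1)
\]
by tightness. Applying $\cI$ to the expression in \eqref{eq.ongrid} proves \eqref{eq.main}.

Under $\mathbb H_0$, the covariance of $Z_N$ is $\cV_{\min(t,t')}$, so (i) follows from Lem.~\ref{lem.clt}. Part (ii) follows from $\E\|Z_N\|_\infty\le K$ and Markov's inequality.
\end{proof}

\subsection{Proof of Prop.~\ref{prop.var}}

\begin{proof}
The upper bound follows from \eqref{eq.tail}. For the lower bound, consider $X_t+\theta te_\alpha$ with $0<\theta\le1$. This process solves an SDE with drift $b(t,x-\theta te_\alpha)+\theta e_\alpha$. By \eqref{eq.kl} and Pinsker's inequality, its law is within $K\theta$ of $P$ in total variation. Fix $\theta$ so that this bound is at most $1/2$.

The shift leaves $X_C$ unchanged. It therefore adds $A=\theta T^2/2$ to the path functional $Y=\int_0^TG_t\,dt$. The events $\{|Y|<A/2\}$ and $\{|Y+A|<A/2\}$ are disjoint, and their probabilities differ by at most $1/2$. Hence $P(|Y|<A/2)\le3/4$, and
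\[
T\|G\|_2^2\ge\E Y^2\ge A^2/16 .
\]
Since $\Gamma_{\beta\beta}\ge1/R$, this gives $\cV_T\ge c$.

The first factor of $\hat\cV$ has mean $\Gamma_{\beta\beta}+O(\sqrt\delta)$ and variance $O(1/N)$. The second differs from $N^{-1}\sum_j\int_0^TG_{j,t}^2dt$ by a variable whose conditional absolute mean is at most
\[
\|\hat G^\delta-G\|_2\,\|\hat G^\delta+G\|_2+K\delta=o_P(1),
\]
by Asm.~\ref{asm.rate} and Prop.~\ref{prop.expansion}(iii). Chebyshev's inequality finishes the proof.
\end{proof}

\section{Proof of Section~\ref{sec.test}}

\subsection{Proof of Thm.~\ref{thm.test}}

\begin{proof}
For (i), take any subsequence. The functions $\cV$ are uniformly Lipschitz, so they converge uniformly along a further subsequence to some $\cV^\infty$, with $\cV_T^\infty\ge c$. By \eqref{eq.main} and Lem.~\ref{lem.clt}, $\sqrt N\check\gamma\toD B\circ\cV^\infty$ for a standard Brownian motion $B$. Prop.~\ref{prop.var} and Brownian scaling give $\check T_N\toD S$. The limit does not depend on the subsequence, and its distribution function is continuous. This proves (i).

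For (ii), take $K_{\varepsilon,\alpha_0}$ larger than the constant in \eqref{eq.main}. Then
\[
\sqrt N\|\check\gamma\|_\infty\ge K_{\varepsilon,\alpha_0}-\|Z_N\|_\infty-o_P(1).
\]
Since $\E\|Z_N\|_\infty\le K$ and $\hat\cV\le K+o_P(1)$, the claim holds once $K_{\varepsilon,\alpha_0}$ is large enough.
\end{proof}

\subsection{Proof of Thm.~\ref{thm.lower}}

Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=\int v\psi(v)\,dv=0$ and $\int\psi^2=1$, and extend it with period one. We first show that an oscillating perturbation can be made exactly invisible on the grid.

\begin{lemma}\label{lem.alias}
Fix square matrices $\Phi_0,\Phi_1$ of the same size. For all small $\delta$ and all $0<\epsilon\le1$ there is a smooth $1$-periodic matrix function $\Upsilon$ with the following properties. It and each of its derivatives are bounded uniformly in $(\epsilon,\delta)$. With
\[
\Phi(t)=\Phi_0+\epsilon\psi(t/\delta)\Phi_1+\epsilon\delta\,\Upsilon(t/\delta),
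\]
the equations $dX=\Phi(t)X\,dt+dW$ and $dX=\Phi_0X\,dt+dW$ have the same transition kernel over every interval $[k\delta,(k+1)\delta]$.
\end{lemma}

\begin{proof}
Brownian scaling turns the equation on one cell into $d\tilde X=A(v)\tilde X\,dv+d\tilde W$ on $[0,1]$, with $A(v)=\delta\Phi(\delta v)$. Let $F_A(v)$ be the propagator of $\dot x=Ax$ from time $v$ to time $1$. The transition kernel is Gaussian and is determined by
\[
\mathcal K(A)=\Big(F_A(0),\ \int_0^1F_A(v)F_A(v)^\top dv\Big).
\]
The map $\mathcal K$ is smooth, its second component is symmetric, and its derivative at $A=0$ is
\[
A\mapsto\Big(\int_0^1A(v)\,dv,\ \int_0^1v\{A(v)+A(v)^\top\}\,dv\Big).
\]
Choose $\phi_0,\phi_1\in C_c^\infty(0,1)$ with $\int v^k\phi_l(v)\,dv=\mathbf 1\{k=l\}$ for $k,l\in\{0,1\}$. For an arbitrary matrix $A_0$ and a symmetric matrix $A_1$, consider the equation
\[
\mathcal K(\delta\Phi_0+\theta\psi\Phi_1+\phi_0A_0+\phi_1A_1)-\mathcal K(\delta\Phi_0)=0 .
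\]
At the origin, the derivative of the left side in $(A_0,A_1)$ is the invertible map $(A_0,A_1)\mapsto(A_0,2A_1)$. Its derivative in $\theta$ is zero. The implicit function theorem gives smooth solutions $A_l(\delta,\theta)$ near the origin, with $A_l(\delta,0)=0$ and $\partial_\theta A_l(0,0)=0$. Hence $|A_l|\lesssim|\theta|(\delta+|\theta|)$.

Take $\theta=\epsilon\delta$, so that $|A_l|\lesssim\epsilon\delta^2$. The periodic extension of $\Upsilon=(\phi_0A_0+\phi_1A_1)/(\epsilon\delta^2)$ has the required properties.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm.lower}]
Let $\Sigma=I$ and $X_0\sim\mathcal N(0,I)$. We apply Lem.~\ref{lem.alias} to two or three coordinates. The others have zero drift and are independent of these, so they can be ignored. Let $P_0$ and $P_1$ have the drift matrices $\Phi_0$ and $\Phi(t)$, with $\epsilon=c_1\delta^s$. Their sampled laws coincide by the Markov property. In both cases below, $\Phi_0$ has operator norm at most one, and $\|\Phi-\Phi_0\|_{\cC^s}\le Kc_1$. So both laws belong to $\cP_s^{\rm G}$ for a small fixed $c_1>0$. Under $P_0$, the process $X_\alpha$ will be independent of all other coordinates, so $\mathbb H_0$ holds.

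Under $P_1$, the matrix $y$ in \eqref{eq.riccati} is bounded by the unconditional covariance. By that equation it is also Lipschitz in $t$, uniformly in $\delta$.

\emph{Case $s\ge1$.}
Use the coordinates $\alpha,\beta$, with $\Phi_0=0$ and $\Phi_1=e_\beta e_\alpha^\top$. On $[0,\delta]$ we have $y_t=1+O(\delta)$, and so $\dot\gamma_t=\epsilon\psi(t/\delta)+O(\epsilon\delta)$. Choose $v\in(0,1)$ with $\int_0^v\psi\ne0$. Then
\[
|\gamma_{v\delta}|=\epsilon\delta\Big|\int_0^v\psi+O(\delta)\Big|\ge c\delta^{s+1}.
\]

\emph{Case $s<1$.}
Let $\iota$ be a latent coordinate. Use $\alpha,\iota,\beta$, with $\Phi_0=e_\beta e_\iota^\top$ and $\Phi_1=e_\beta(e_\alpha+e_\iota)^\top$. Put $U=(\alpha,\iota)$ and $\psi_t=\psi(t/\delta)$. Then
\[
\Phi_{\beta U}=(\epsilon\psi_t,\ 1+\epsilon\psi_t)+O(\epsilon\delta),\qquad\Phi_{UU}=O(\epsilon\delta).
\]
By \eqref{eq.riccati}, the precision matrix $\Omega=y^{-1}$ satisfies $\Omega_0=I$ and
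\[
\dot\Omega=-\Omega\Phi_{UU}-\Phi_{UU}^\top\Omega-\Omega^2+\Phi_{\beta U}^\top\Phi_{\beta U}.
\]
The derivative of $\mathrm{tr}\,\Omega$ is at most $K(1+\mathrm{tr}\,\Omega)$. So $\Omega$ exists on $[0,T]$, and $cI\preceq y\preceq KI$. The off-diagonal entry solves
\[
\dot\Omega_{12}=-(\mathrm{tr}\,\Omega)\,\Omega_{12}+\epsilon\psi_t+\epsilon^2\psi_t^2+O(\epsilon\delta).
\]
The functions $\psi_t$ and $\psi_t^2-1$ have primitives of size $O(\delta)$. By integration by parts, their integrals against a bounded Lipschitz function are $O(\delta)$. Variation of constants thus gives
\[
\Omega_{12}(t)=\epsilon^2\int_0^t\exp\Big(-\int_u^t\mathrm{tr}\,\Omega\Big)du+O(\epsilon\delta).
\]
Hence $y_{12}(t)=-\Omega_{12}(t)\det y_t\le-c\epsilon^2t+K\epsilon\delta$. Finally, $\dot\gamma=y_{12}+\epsilon\psi_t(y_{11}+y_{12})+O(\epsilon\delta)$. The middle term integrates to $O(\epsilon\delta)$, so
\[
\gamma_T\le-c\epsilon^2+K\epsilon\delta .
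\]
Since $s<1$, we have $\delta=o(\epsilon)$. Thus $|\gamma_T|\ge c\delta^{2s}$ for small $\delta$.
\end{proof}

\subsection{Proof of Cor.~\ref{cor.necessary}}

\begin{proof}
For (i), suppose that such an estimator exists, and pass to a subsequence on which $N\delta^{2\kappa}$ is bounded away from zero. Let $t_N$ maximize $|\gamma_t(P_1)|$, and put $\theta_N=\sqrt N\gamma_{t_N}(P_1)$. By Thm.~\ref{thm.lower}, $|\theta_N|$ is bounded away from zero, and $Y_N=\sqrt N\tilde\gamma_{t_N}$ has the same law under $P_0$ and $P_1$. By Lem.~\ref{lem.clt}, applied under each law, both $Y_N$ and $Y_N-\theta_N$ converge along a further subsequence to centred, possibly degenerate, Gaussian laws. This forces $\theta_N\to0$ along that subsequence, a contradiction.

For (ii), every test rejects with the same probability under $P_0$ and $P_1$, and $c\delta^\kappa\ge AN^{-1/2}$ for large $N$.
\end{proof}

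\section{Proof of Section~\ref{sec.est}}\label{app.est}

\subsection{Proof of Prop.~\ref{prop.est}}

\begin{proof}
We bound the size of $\mathcal M$, show that it contains a good candidate, and apply the standard exponential bound for least squares over a finite set. By \eqref{eq.tail}, $P(X_*>L)\le Ke^{-cL^2}$, which is smaller than every power of $1/N$.

\emph{Step 1: the size of $\mathcal M$.}
Divide $[0,T]\times[-L,L]^d$ into boxes with time side at most $(\eta/L)^{1/s}$ and spatial sides at most $(\eta/L)^{1/m}$. This needs $O\{L^d(L/\eta)^\zeta\}$ boxes. On each box, Taylor expansion in time and then in space approximates an admissible drift within $K\eta$ by a polynomial of bounded degree. Its coefficients, in coordinates centred in the box, are $O(L)$. Round them to multiples of $\eta$. After replacing $\eta$ by a constant multiple, and choosing one admissible drift for each pattern of coefficients that occurs, we obtain a net as required. The nets for the finite-dimensional parameters have logarithmic size $O(L)$. Since $\eta^{-\zeta}=N\eta^2$,
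\begin{equation}\label{eq.entropy}
\log|\mathcal M|\le L^KN\eta^2 .
\end{equation}

\emph{Step 2: approximation.}
Let $P$ have drift $b$, diffusion covariance $\Gamma$ and initial law $\nu$. Let $P'\in\mathcal M$ have the approximating parameters $(b',\Gamma',\nu')$. Since $s>1/2$ and $\delta_1\le1/N\le\eta^2$,
\begin{equation}\label{eq.euler}
\E_P|b(t,X_t)-b'(\underline t,X_{\underline t})|^2+\E_{P'}|b'(t,X_t)-b'(\underline t,X_{\underline t})|^2\lesssim\eta^2 .
\end{equation}
Let $\bar P$ and $\bar P'$ be the laws of the continuous Euler schemes with the common drift $b'(\underline t,X_{\underline t})$ and with parameters $(\Gamma,\nu)$ and $(\Gamma',\nu')$. By \eqref{eq.kl} and \eqref{eq.euler}, $\mathrm{KL}(P\|\bar P)+\mathrm{KL}(P'\|\bar P')\lesssim\eta^2$.

On the grid of step $\delta_1$, the two schemes are Markov chains with $O(N)$ Gaussian transitions. The transitions have equal means, and covariances $\delta_1\Gamma$ and $\delta_1\Gamma'$. By the chain rule, the divergence between the chains is $O(N|\Gamma-\Gamma'|^2+N^{-2})=O(1/N)$. The squared Hellinger distance is at most the divergence. By the triangle inequality, the restrictions of $P$ and $P'$ to this grid are thus at Hellinger distance $O(\eta)$.

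The clipped variables in \eqref{eq.candidates} are functions of the path on this grid. By Lem.~\ref{lem.hellinger}, replacing $P'$ by $P$ in \eqref{eq.candidates} changes the conditional expectations by $O(L\eta)$ in $L_2(P)$. By \eqref{eq.tail} and \eqref{eq.euler}, the clipped variables are within $O(\eta)$, in $L_2(P)$, of $X_\alpha(kh)$ and of $h^{-1}\int_{kh}^{(k+1)h}\lambda_\beta\,dt$. Therefore
\begin{equation}\label{eq.approx}
\|\Pi'-\Pi^h\|_2+\|\mu'-\mu^h\|_2\lesssim L\eta .
\end{equation}

\emph{Step 3: selection.}
We treat $\hat\mu^h$. The proof for $\hat\Pi^h$ is the same, with $hX_\alpha(kh)$ in place of $\Delta_kX_\beta$ and no martingale term. For a candidate $f$, put $e(f)=\|f-\mu^h\|_2^2$, and let $f^*$ minimize $e$. Let $Y$ be the loss \eqref{eq.loss} of $f$ minus that of $f^*$ on one path, and let $\mathsf Q=\sum_kh(f_k-f_k^*)^2\le4TL^2$. Then $\E Y=e(f)-e(f^*)$, and
\[
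|Y|\lesssim\sqrt{\mathsf Q}\,(L+X_*)+|\mathsf M|,\qquad\mathsf M=\sum_k(f_k-f_k^*)\,\Delta_k(\Sigma W)_\beta .
\]
Here $\mathsf M$ is an Itô integral with quadratic variation $\Gamma_{\beta\beta}\mathsf Q$. Splitting according to whether $X_*\le L$, and using the exponential martingale inequality, we get
\[
\E Y^2\lesssim L^2\,\E\mathsf Q+e^{-cL^2},\qquad P(|Y|>L^2x)\le Ke^{-cx^2}\quad(x>0).
\]
Put $\theta=L^{-3}$. Use $e^{-x}\le1-x+x^2e^{|x|}$, and split according to whether $|Y|\le L^3$. For large $N$ this gives
\[
\E e^{-\theta Y}\le1-\theta\,\E Y+K\theta^2L^2\,\E\mathsf Q+N^{-2}.
\]
Suppose that $e(f)\ge2e(f^*)$. Then $\E Y\ge e(f)/2$ and $\E\mathsf Q\le3e(f)$. Since $\theta L^2\to0$, we obtain $\E e^{-\theta Y}\le\exp\{-\theta e(f)/4+N^{-2}\}$ for large $N$. The candidate $f$ can be selected only if the training sum of $Y$ is nonpositive. This has probability at most $2\exp\{-N\theta e(f)/4\}$. By a union bound, with probability at least $1-2/N$,
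\[
e(\hat\mu^h)\le2e(f^*)+4L^3(\log|\mathcal M|+L)/N .
\]
Together with \eqref{eq.entropy} and \eqref{eq.approx}, this proves the stated rate.

Since $\zeta<2$, the rate is $O(N^{-1/4-c})$, so the product condition holds. Both errors are at most $L+K$ in $\|\cdot\|_8$. The inequality $\|\cdot\|_4\le\|\cdot\|_2^{1/3}\|\cdot\|_8^{2/3}$ then gives Asm.~\ref{asm.rate} with $q=4$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm.minimax}}

\begin{proof}
For the upper bound, use the estimators of Sec.~\ref{sec.est} and reject when $\|\check\gamma\|_\infty>K_\varepsilon\rho_N/2$. Either kind of error implies $\|\check\gamma-\gamma\|_\infty\ge K_\varepsilon\rho_N/2$. By Prop.~\ref{prop.est} and Thm.~\ref{thm.main}(ii), for large $K_\varepsilon$ the probability of this event is at most $\varepsilon/2+o(1)$ along every sequence in $\cP_s^{\rm G}$, hence uniformly.

For the lower bound, Thm.~\ref{thm.lower} gives $\mathfrak R(c\delta^\kappa)\ge1$ for small $\delta$. Next, take $\Sigma=I$ and $X_0\sim\mathcal N(0,I)$. Compare the null $b=0$ with the alternative $b(x)=\epsilon x_\alpha e_\beta$, where $\epsilon=c_1N^{-1/2}\le1$. Equation \eqref{eq.riccati} gives $\dot y=1-\epsilon^2y^2$ for the conditional variance of $X_\alpha$. So $y\ge1$ and $\gamma_T\ge\epsilon T$. By \eqref{eq.kl}, the divergence between the laws of $2N$ continuous paths is $O(c_1^2)$. Pinsker's inequality gives $\mathfrak R(c_1TN^{-1/2})\ge1-\varepsilon$ for small $c_1$. Since $\mathfrak R$ is nonincreasing and $\rho_N\le2\max(N^{-1/2},\delta^\kappa)$, the claim follows with $c_\varepsilon=\min(c,c_1T)/2$.
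\end{proof}

\section{Technical lemmas}\label{app.tech}

\begin{lemma}[Sums over a simplex]\label{lem.sums}
Let $\sigma>0$, let $p\ge0$ be an integer, and let $\phi\in\cC^\sigma([0,T]^{p+1})$ have norm at most one. For each $\tau\in(0,T]$ there is a polynomial $\pi_\tau$ of degree less than $\sigma$ such that, whenever $n=\tau/h\in\mathbb N$,
\[
\Big|h^p\sum_{0\le k_1<\dots<k_p<n}\phi(k_1h,\dots,k_ph,h)-\pi_\tau(h)\Big|\le K'h^\sigma .
\]
The constant $K'$ depends only on $(\sigma,p,T)$, and it also bounds the coefficients of $\pi_\tau$.
\end{lemma}

\begin{proof}
We use induction on $p$, for all $\sigma$ simultaneously. For $p=0$ the sum is $\phi(h)$, and the claim is Taylor's theorem.

For a function $f\in\cC^\sigma$ of one variable and $t=kh\le T$, the Euler--Maclaurin formula gives
\[
h\sum_{i<k}f(ih)=\int_0^tf+\sum_{1\le l<\sigma}\frac{\mathsf b_lh^l}{l!}\big\{f^{(l-1)}(t)-f^{(l-1)}(0)\big\}+O(h^\sigma\|f\|_{\cC^\sigma}),
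\]
where the $\mathsf b_l$ are the Bernoulli numbers, with $\mathsf b_1=-1/2$. For $\sigma\le1$ the error bound is immediate. Otherwise let $l_0=\lceil\sigma\rceil-1$. The remainder is $\pm h^{l_0}/l_0!$ times the integral of $f^{(l_0)}$ against a periodic Bernoulli function. That function has mean zero on every cell, so the Hölder continuity of $f^{(l_0)}$ supplies the factor $h^{\sigma-l_0}$.

Apply the formula to the sum over $k_1$, with $t=k_2h$ if $p\ge2$ and $t=\tau$ if $p=1$. For $0\le l<\sigma$, the coefficient of $h^l$ is a $\cC^{\sigma-l}$ function of the remaining variables, with bounded norm. The induction hypothesis, applied to each coefficient, completes the proof.
\end{proof}

\begin{lemma}[Stability of conditional expectations]\label{lem.hellinger}
Let $|Y|\le L$, let $\cH$ be a $\sigma$-field, and let $\mathsf h^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. For versions bounded by $L$,
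\[
\E_P\big|\E_P(Y|\cH)-\E_{P'}(Y|\cH)\big|^2\le32L^2\mathsf h^2 .
\]
\end{lemma}

\begin{proof}
Let $\bar P=(P+P')/2$ and write $dP=(1+f)\,d\bar P$, so that $dP'=(1-f)\,d\bar P$ and $\E_{\bar P}f^2\le\mathsf h^2$. Let $D=\E_P(Y|\cH)-\E_{P'}(Y|\cH)$ and $Y'=Y-\E_{P'}(Y|\cH)$. Then
\[
\E_PD^2=\E_P(DY')-\E_{P'}(DY')=2\,\E_{\bar P}(fDY')\le4L\mathsf h\,(\E_{\bar P}D^2)^{1/2}.
\]
By symmetry, the same bound holds for $\E_{P'}D^2$. Averaging the two gives $\E_{\bar P}D^2\le16L^2\mathsf h^2$, and $P\le2\bar P$.
\end{proof}

\end{document}
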